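\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\opt}{\textnormal{OPT}_k}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\cost}{cost}

\title{$k$-Center in the LOCAL Model at the Critical Ratio $2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biabani and Paz showed that the $k$-center problem on an unweighted network with identifiers $1,\ldots,n$ can be approximated within $(2+\epsilon)k$ in $O(k/\epsilon)$ rounds of the \local model. We ask how far this can be improved, and in particular what it costs to take $\epsilon=0$.

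Fix $k\geq2$. For randomized algorithms with success probability $2/3$, we prove that the round complexity of a $2k$-approximation is $2^{(1+o(1))\log n/\log\log n}$. Deterministic algorithms need $\Omega(n^{1/\lceil\log_2(k+1)\rceil})$ rounds. We give a sublinear deterministic algorithm whose exponent matches this one up to a factor that tends to $1$ as $k$ grows. Every fixed ratio below $2k$ takes linear time, while ratio $(2+\epsilon)k$ takes $\Theta(k+1/\epsilon)$ rounds for $0<\epsilon\leq1/16$ and sufficiently large $n$. The same method closes a gap left by Lavrov, Loh and Messegu\'e on distance-uniform graphs.

\medskip\noindent\textbf{keywords:} $k$-Center clustering; \local model; Lower bounds; Distance-uniform graphs
\end{abstract}

\section{Introduction}

\subsection{Approximating $k$-Center Locally}
In the distributed $k$-center problem, at most $k$ nodes of a network must declare themselves centers, so that no node is far from a center. The budget is global, but a fast algorithm lets each node see only a small part of the network. This limits the attainable approximation ratio even when messages are unbounded.

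Biabani and Paz~\cite{BP24} introduced the problem in this form and gave two results for the \local model. Ratio $(2+\epsilon)k$ is achievable in $O(k/\epsilon)$ rounds, and for constant $k$, a deterministic algorithm with any fixed ratio below $k$ needs $\Omega(n)$ rounds. Their algorithm solves the problem exactly if the diameter is small, and otherwise makes node $1$ the only center.

The number $2k$ arises from the inequality $D\leq 2k\cdot\opt+k-1$, which relates the diameter $D$ to the optimal radius $\opt$. The role of $\epsilon$ is to absorb the additive term $k-1$. To reach ratio exactly $2k$, an algorithm has to move its centers $k-1$ steps towards the far end of the network, without knowing in which direction that end lies. We show that the cost of these few steps is neither constant nor linear. It is governed by the volume growth of graphs, and it is much smaller with randomization than without it.

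\subsection{Our Results and Techniques}
Throughout, graphs are unweighted, the identifiers are $1,\ldots,n$, the nodes know $n$, and local computation is unrestricted. Randomized algorithms succeed with probability at least $2/3$, and logarithms are to base $2$. We assume $k\geq2$, since for $k=1$ any node is a $2$-approximation. Table~\ref{tab} lists the bounds.

\begin{table}[tb]
\caption{Round complexity of $k$-center in the \local model. In the first four rows, $k\geq2$ is fixed. In the last row, $0<\epsilon\leq1/16$ and $n$ is sufficiently large in terms of $k$ and $\epsilon$.}
\label{tab}
\centering\small
\begin{tabular}{ccccc}\hline
Ratio & Algorithms & Lower bound & Upper bound & Thm.\\ \hline
fixed, $<2k$ & det.\ or rand. & $\Omega(n)$ & $O(n)$ & \ref{thm:near}\\
$2k$ & det. & $\Omega(n^{1/\lceil\log(k+1)\rceil})$ & $O(n^{1/\log_3(k+2)})$ & \ref{thm:detub}, \ref{thm:detlb}\\
$2k$, large $k$ & det. & $\Omega(n^{1/\lceil\log(k+1)\rceil})$ & $O(n^{1/(\log k-2\log\log k)})$ & \ref{thm:detub}, \ref{thm:detlb}\\
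$2k$ & rand. & $2^{(1-o(1))\log n/\log\log n}$ & $2^{(1+o(1))\log n/\log\log n}$ & \ref{thm:randub}, \ref{thm:randlb}\\
$(2+\epsilon)k$ & det.\ or rand. & $\Omega(k+1/\epsilon)$ & $O(k+1/\epsilon)$ & \ref{thm:near}\\ \hline
\end{tabular}
\end{table}

\subsubsection*{Deterministic Algorithms}
In Section~\ref{sec:detub}, node $1$ searches its neighborhood for a sphere that is covered by $k$ balls of slightly smaller radius. The centers of these balls make progress in every direction at once. We show that a neighborhood with no such sphere grows polynomially, with degree about $\log k$, so the search ends early.

In Section~\ref{sec:detlb} we prove a lower bound against all deterministic algorithms. It uses a grid of dimension $d=\lceil\log(k+1)\rceil$ with the $\ell_\infty$ metric, where $k$ smaller balls always miss one of the $2^d$ corners of a ball. This lets us attach a long path so that all the chosen centers are as far from it as possible.

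Both exponents are $(1+o(1))/\log k$ as $k\to\infty$. We do not determine the exact exponent for a given $k$; for $k=2$ it lies between $1/2$ and $0.793$. Matching our lower bound for all $k$ would imply the Levi--Hadwiger illumination bound for centrally symmetric rational polytopes.

\subsubsection*{Randomized Algorithms}
In Section~\ref{sec:randub} we show that when the search fails, a single random center is enough. Its distribution comes from the minimax theorem. The main step is a volume bound: if an adversary can make each node in a ball of radius about $2^J$ a bad choice with constant probability, then the ball has $J^{(1-o(1))J}$ nodes. Section~\ref{sec:randlb} gives a lower bound based on Sierpi\'nski graphs, with the same leading constant in the exponent. It holds even with shared randomness, and it also shows that the dependence on $1/\epsilon$ in the algorithm of~\cite{BP24} is necessary.

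\subsubsection*{Distance-Uniform Graphs}
An $n$-node graph is \emph{$\epsilon$-distance-uniform} with \emph{critical distance} $\Delta$ if, for every node, all but at most $\epsilon n$ of the other nodes are at distance exactly $\Delta$ from it. For constant $\epsilon$, the bounds of Lavrov, Loh and Messegu\'e~\cite{LLM17} on the largest possible $\Delta$ are $2^{\Omega(\log n/\log\log n)}$ and a power of $n$. In Section~\ref{sec:uniform} we show that the answer is $2^{(1+o(1))\log n/\log\log n}$.

\section{Preliminaries}

\subsection{The $k$-Center Problem}
Let $G=(V,E)$ be a connected graph with $n>k$ nodes and diameter $D$. We write $B(x,\ell)$ for the set of nodes at distance at most $\ell$ from $x$, and $\Sigma(x,\ell)$ for those at distance exactly $\ell$. For $S\subseteq V$, let $\cost(S)=\max_v\dist(v,S)$, with $\cost(\emptyset)=\infty$, and let $\ecc(x)=\cost(\{x\})$. The least cost of a set of at most $k$ nodes is $\opt$. An $\alpha$-approximation is a set of at most $k$ nodes of cost at most $\alpha\cdot\opt$. Put
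\[
L(r)=(k-1)(2r+1)+r,\qquad\text{so that}\qquad L(r)+r=2kr+k-1 .
\]

\begin{lemma}\label{lem:chain}
Let $C$ be an optimal solution and $r=\opt$. Every node $s$ satisfies $\ecc(s)\leq\dist(s,C)+L(r)$. In particular, $D\leq2kr+k-1$.
\end{lemma}
\begin{proof}
Join two nodes of $C$ if their distance is at most $2r+1$. Since $G$ is connected, so is the resulting graph on $C$. Any two centers are therefore within distance $(k-1)(2r+1)$, and every center has eccentricity at most $L(r)$.
\end{proof}

The hard instances are those in which this lemma is tight.

\begin{lemma}\label{lem:tail}
Let $c$ be a node of eccentricity at most $r$ in a graph $G'$. Obtain $G$ by attaching to $c$ a path of $L(r)$ new nodes, called a \emph{tail}. Then $\opt(G)\leq r$. If $S$ consists only of nodes of $G'$ at distance $r$ from $c$, then $\cost(S)\geq2kr+k-1$ in $G$.
\end{lemma}
\begin{proof}
For the first statement, place centers at $c$ and at the tail nodes at distance $i(2r+1)$ from $c$, for $1\leq i<k$. For the second, the end of the tail is at distance $L(r)+r$ from every node of $S$.
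\end{proof}

A \emph{blow-up} of a graph $H$ replaces each node $x$ by a nonempty clique, whose nodes are said to lie \emph{over} $x$, and replaces each edge by a complete bipartite graph. Nodes over distinct $x$ and $y$ are at distance $\dist_H(x,y)$.

\subsection{Computational Model}
We use the \local model~\cite{Lin92} with the conventions of~\cite{BP24}. A node starts with $n$, $k$, its own identifier and the identifiers of its neighbors. After $t$ synchronous rounds with unbounded messages, it decides whether it is a center. Its decision is a function of its \emph{view}: the identifiers, neighbor lists and random bits of the nodes within distance $t$. In the lower bounds we also allow shared random bits, and executions on different graphs with the same node set use the same bits.

We will compare graphs that differ by several distant changes. Let $X_1,\ldots,X_q$ be sets of nodes of $G$. A \emph{switch} on $X_a$ adds and deletes a fixed collection of edges, each with both endpoints in $X_a$. Given one switch on each $X_a$, let $G_Q$ be the graph obtained by applying the switches with indices in $Q$.

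\begin{lemma}\label{lem:switch}
Suppose that the sets $N_a=\{v:\dist_G(v,X_a)\leq t\}$ are pairwise disjoint. If $v\notin N_a$ for all $a\in Q\triangle Q'$, then $v$ has the same view in $G_Q$ and in $G_{Q'}$.
\end{lemma}
\begin{proof}
Switch $a$ changes only neighbor lists of nodes in $X_a$. We can toggle the switches one at a time, so it suffices to show that in every $G_Q$, all nodes within distance $t$ of $X_a$ belong to $N_a$. Take a path $v_0,\ldots,v_j$ in $G_Q$ with $j\leq t$ whose only node in $X_a$ is $v_0$. If its first $i$ edges are in $G$, then $v_i\in N_a$, so $v_i$ lies in no other $X_{a'}$. Since $v_{i+1}\notin X_a$, no switch added the edge $v_iv_{i+1}$. By induction, the whole path is in $G$.
\end{proof}

\subsection{Related Work}

\paragraph{$k$-Center}
To our knowledge, the bounds of~\cite{BP24} are the best published ones for this problem in the \local model. They give no nontrivial upper or lower bound at ratio $2k$. Their lower bound rearranges a cycle while preserving the views of the chosen centers, and ours also compare executions on rewired graphs. In the centralized setting, ratio $2$ is classical~\cite{Gon85}, and Jin et al.~\cite{JKVW25} study smaller ratios with an additive error.

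\paragraph{Distance-Uniform Graphs}
Alon et al.~\cite{ADHL13} introduced these graphs and conjectured that their diameter is logarithmic. Lavrov, Loh and Messegu\'e~\cite{LLM17} refuted this using a variant of the Tower of Hanoi. Their construction suggested our use of the related Sierpi\'nski graphs of Klav\v{z}ar and Milutinovi\'c~\cite{KM97}. The induction in Lemma~\ref{lem:pack} is of the same kind as the one in their upper bound.

\paragraph{Covering Convex Bodies}
The Levi--Hadwiger conjecture states that every convex body in $\mathbb{R}^d$ is covered by $2^d$ smaller homothetic copies, the number that the cube needs; see~\cite{AHZ26,Gor26} for recent progress. Lemma~\ref{lem:cover} adapts the random covering method of Rogers~\cite{Rog57,RZ97} to graphs, where balls of equal radius can have very different volumes.

\section{A Deterministic $2k$-Approximation}\label{sec:detub}

A \emph{screen} for a nonempty sphere $\Sigma(x,\ell)$ is a set $S$ of at most $k$ nodes such that
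\[
\dist(y,S)\leq\ell-k+1\qquad\text{for all }y\in\Sigma(x,\ell).
\]
Let $u$ be the node with identifier $1$, and let $R$ be a positive integer. A pair $(x,\rho)$, with $x$ a node and $\rho\geq0$ real, is \emph{in range} if $\dist(u,x)+\rho\leq R$. All our algorithms are instances of Algorithm~\ref{alg}, in which $u$ picks the centers and then notifies them.

\begin{algorithm}[H]
\caption{Searching for a screen, with parameter $R$}\label{alg}
\begin{algorithmic}[1]
\State Node $u$ collects the neighbor lists of the nodes in $B(u,3R)$
\State \textbf{if} $\ecc(u)\leq3R$ \textbf{then} return an optimal solution
\State \textbf{if} some $\Sigma(x,\ell)$ with $(x,\ell)$ in range has a screen \textbf{then} return a minimal such screen
\State Return $\{u\}$
\end{algorithmic}
\end{algorithm}

When line 3 is reached, $\ecc(u)>3R$, so all spheres of integer radius in range are nonempty. A minimal screen and the paths that certify it lie in $B(x,2\ell)\subseteq B(u,2R)$. Thus $u$ can execute line 3, and the algorithm takes $O(R)$ rounds.

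\begin{lemma}\label{lem:alg}
A set returned in line 2 or 3 is a $2k$-approximation. If line 4 is reached, then $\opt>R-k+1$.
\end{lemma}
\begin{proof}
Let $S$ be a screen for $\Sigma(x,\ell)$ returned in line 3, and let $v$ be a node. If $\dist(v,x)\geq\ell$, a shortest path from $v$ to $x$ meets the sphere, so
\[
\dist(v,S)\leq(\dist(v,x)-\ell)+(\ell-k+1)\leq D-k+1 .
\]
Otherwise, going through $x$ and any node of the sphere gives $\dist(v,S)\leq3\ell-k+1\leq D-k+1$, because $D>3R$. By Lemma~\ref{lem:chain}, $\cost(S)\leq2k\cdot\opt$. Finally, if $\opt\leq R-k+1$ and line 3 is reached, then an optimal solution is a screen for $\Sigma(u,R)$.
\end{proof}

It remains to choose $R$ so that a screen exists. Our first bound applies to every $k\geq2$.

\begin{lemma}\label{lem:pack}
Let $\sigma_j=(k-1)(3^j-1)/2$. If $(k+2)^J>n$ and $R=\sigma_J$, then line 4 is not reached.
\end{lemma}
\begin{proof}
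Suppose it is reached. We show by induction that $|B(x,\sigma_j)|\geq(k+2)^j$ whenever $(x,\sigma_j)$ is in range. Taking $x=u$ and $j=J$ then gives a contradiction.

The case $j=0$ is trivial. Let $(x,\sigma_{j+1})$ be in range and let $\ell=2\sigma_j+k-1$, so that $\sigma_{j+1}=\ell+\sigma_j$. As $\Sigma(x,\ell)$ has no screen, we can greedily pick $k+1$ of its nodes at pairwise distance at least $\ell-k+2=2\sigma_j+1$. They are also at distance $\ell\geq2\sigma_j+1$ from $x$. The $k+2$ balls of radius $\sigma_j$ around them and around $x$ are disjoint, in range, and contained in $B(x,\sigma_{j+1})$.
\end{proof}

For large $k$ we can replace $\log_3k$ by roughly $\log_2k$. The idea is to pass to a sparsest ball, in which no smaller ball has unusually small volume, and to sample the screen from it.

\begin{lemma}\label{lem:cover}
Let $\delta\geq1$ satisfy $k\geq2^{\delta+1}\delta\ln(16\delta)$. If $R=\lceil8k\delta n^{1/\delta}\rceil$, then line 4 is not reached.
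\end{lemma}
\begin{proof}
Assume $\ecc(u)>3R$, and let $U(x,\rho)=\{v:\dist(x,v)<\rho\}$. Among all pairs in range with $\rho>0$, choose one that minimizes $|U(x,\rho)|/\rho^\delta$. Rounding $\rho$ up preserves $U(x,\rho)$ and keeps the pair in range, so the minimum is attained at an integer $\rho$. Comparison with $(u,R)$ gives $1/\rho^\delta\leq n/R^\delta$, and hence $\rho\geq8k\delta$.

Set $U=U(x,\rho)$, $\ell=\lfloor\rho/2\rfloor$ and $\eta=1/(8\delta)$. For $y\in\Sigma(x,\ell)$ and $0<\theta\leq1/2$, the pair $(y,\theta\rho)$ is in range and $U(y,\theta\rho)\subseteq U$. By minimality,
\begin{equation}\label{eq:mass}
|U(y,\theta\rho)|\geq\theta^\delta|U| .
\end{equation}
Let $Y$ be a maximal subset of $\Sigma(x,\ell)$ with pairwise distances at least $\eta\rho$. The sets $U(y,\eta\rho/2)$ for $y\in Y$ are disjoint, so~\eqref{eq:mass} gives $|Y|\leq(16\delta)^\delta$.

Now take $\theta=1/2-2\eta$, for which $\theta^\delta=2^{-\delta}(1-\frac1{2\delta})^\delta\geq2^{-\delta-1}$. Let $S$ consist of $k$ independent uniform samples from $U$. For each $y\in Y$, the probability that $S$ misses $U(y,\theta\rho)$ is less than $\exp(-k2^{-\delta-1})\leq(16\delta)^{-\delta}$. Hence some $S$ meets all these sets. By the maximality of $Y$, every $z\in\Sigma(x,\ell)$ then satisfies
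\[
\dist(z,S)<\eta\rho+\theta\rho=\rho/2-\eta\rho\leq\ell+1/2-k ,
\]
so $S$ is a screen.
\end{proof}

For large $k$, the value $\delta=\log k-2\log\log k$ satisfies the condition of Lemma~\ref{lem:cover}. Lemmas~\ref{lem:alg}--\ref{lem:cover} therefore give the following.

\begin{theorem}\label{thm:detub}
For every $k\geq2$, there is a deterministic \local $2k$-approximation algorithm for $k$-center that takes $O(k\,n^{1/\log_3(k+2)})$ rounds. For every sufficiently large $k$, there is one that takes $O(k\log k\cdot n^{1/(\log k-2\log\log k)})$ rounds.
\end{theorem}

\section{A Lower Bound for Deterministic Algorithms}\label{sec:detlb}

\begin{theorem}\label{thm:detlb}
Let $k\geq2$, $d=\lceil\log(k+1)\rceil$, and $1\leq t\leq n^{1/d}/(720(k+1))$. Every deterministic $t$-round \local algorithm for $k$-center on $n$-node graphs has approximation ratio greater than $2k+1/(30t)$.
\end{theorem}

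In outline, we run the algorithm on a torus, and then attach a tail to the nodes at certain distances from its centers. The algorithm might notice the tail and put a new center on it. To prevent this, we prepare $k+1$ distant ways of attaching a tail. If all are used together, one of them receives no center, and we keep only that one.

\begin{proof}
Let $M=5(k+1)t$ and $w=20k(k+1)$. Let $H$ be the graph on $(\mathbb{Z}/8M\mathbb{Z})^d$ in which distinct nodes are adjacent if they differ by $0$ or $\pm1$ in every coordinate. Since $d\geq2$, we have $w+1\leq20\cdot4^d\leq18^d$, and so $n\geq(w+1)(8M)^d$. Let $G$ be an $n$-node blow-up of $H$ with at least $w+1$ nodes in each clique, with arbitrary identifiers.

Let $S$ be the output on $G$. We may assume $1\leq|S|\leq k$. Let $\bar S$ be the set of nodes of $H$ over which $S$ lies. The \emph{level} of $x\in H$, and of each node over $x$, is $f(x)=\dist_H(x,\bar S)$.

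\begin{claim}\label{cl:corner}
For every $x\in H$ and every integer $1\leq\ell\leq2M$, some $y$ with $\dist_H(x,y)\leq\ell$ has $f(y)\geq\ell$.
\end{claim}
Indeed, the $2^d$ nodes $x+\ell v$ with $v\in\{-1,1\}^d$ are at pairwise distance $2\ell$. A node of $\bar S$ is at distance less than $\ell$ from at most one of them, and $2^d>k$. This proves the claim. As $f$ changes by at most $1$ along an edge, it also follows that all the levels $0,\ldots,2M$ occur.

\medskip\noindent\emph{The switches.}
For $0\leq i\leq k$, put $M_i=M+5ti$, $r_i=M_i+1<2M$, and
\[
Z_i=\{x\in H: f(x)\in\{M_i,\,M_i+M,\,M_i+2M,\ldots\}\}.
\]
We have
\begin{equation}\label{eq:deep}
\dist_H(x,Z_i)\leq M_i\text{ for all }x\in H,\quad\text{with equality for }x\in\bar S .
\end{equation}
If $f(x)\geq M_i$, a shortest path from $x$ to $\bar S$ meets $Z_i$ within $M$ steps. If $f(x)<M_i$, Claim~\ref{cl:corner} gives a path of length at most $M_i$ from $x$ to a node of level at least $M_i$, and this path meets level $M_i$. Equality holds on $\bar S$ because all levels in $Z_i$ are at least $M_i$.

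Switch $i$ is defined as follows. Pick one clique at each of the levels $M_i,\ldots,M_i+t-1$. Select $L(r_i)+1$ nodes from these cliques, at most $w$ from each. This is possible since $L(r_i)+1\leq k(2r_i+1)\leq4kM=wt$. Replace all the edges at the selected nodes by a path through them, starting at a node $c_i$, together with edges from $c_i$ to all the unselected nodes over $Z_i$.

This is a switch on the set $X_i$ of nodes whose level is congruent modulo $M$ to one of $5ti-1,\ldots,5ti+t$. The levels in $N_i$ thus have residues among the $3t+2\leq5t$ consecutive values starting at $5ti-t-1$. Hence $N_0,\ldots,N_k$ are disjoint. Every clique keeps an unselected node, so all the graphs $G_Q$ are connected.

\medskip\noindent\emph{The bad instance.}
On $G_{\{0,\ldots,k\}}$ the algorithm outputs at most $k$ centers, so some $N_i$ contains none. Consider $G_{\{i\}}$. By Lemma~\ref{lem:switch}, nodes in $N_i$ decide as in $G_{\{0,\ldots,k\}}$, and all other nodes decide as in $G$. The output on $G_{\{i\}}$ is therefore a subset of $S$.

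In $G_{\{i\}}$, an unselected node over $x$ is at distance $1+\dist_H(x,Z_i)$ from $c_i$. By~\eqref{eq:deep}, this is at most $r_i$. The nodes of $S$ have level $0$, so they are unselected and at distance exactly $r_i$ from $c_i$. By Lemma~\ref{lem:tail}, the approximation ratio is at least
\[
2k+\frac{k-1}{r_i}>2k+\frac{k-1}{10(k+1)t}\geq2k+\frac1{30t}. \qedhere
\]
\end{proof}

\paragraph{The exact exponent.}
Apart from the number of nodes, the proof uses only Claim~\ref{cl:corner} about the connected graph $H$, so the cube can be replaced by other polytopes. A direction $z$ \emph{illuminates} a boundary point $v$ of a convex body if $v+\lambda z$ is an interior point for some $\lambda>0$. A polytope is illuminated once all its vertices are.

Suppose that a $d$-dimensional polytope $P=-P$ with rational vertices cannot be illuminated by $k$ directions, where $d$ is now arbitrary. Its vertices generate a lattice $\Lambda$. Let $H$ be the Cayley graph of $\Lambda/KM\Lambda$ with these generators, where the integer $K=K(P)$ is large enough that nonzero vectors of $K\Lambda$ have $P$-norm at least $8$. Suppose Claim~\ref{cl:corner} fails at $x$ and $\ell$. Then for each vertex $v$, some $s\in\bar S$ has a lift with $\|x+\ell v-s\|_P<\ell$. This lift satisfies $\|x-s\|_P<4M$, so it does not depend on $v$. The at most $k$ directions $x-s$ then illuminate $P$, a contradiction.

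Such a polytope thus gives an $\Omega(n^{1/d})$ lower bound for ratio $2k$. Consequently, a deterministic $o(n^{1/d})$-round algorithm for $k=2^d$ would show that $2^d$ directions illuminate every centrally symmetric rational $d$-polytope.

\section{A Randomized $2k$-Approximation}\label{sec:randub}

We now replace line 4 of Algorithm~\ref{alg} by a random choice of one center. Given an optimal solution $C$, think of $h(v)=\opt-\dist(v,C)$ as the depth of $v$. By Lemma~\ref{lem:chain}, any node of depth at least $k$ is a $2k$-approximation on its own. A node of smaller depth has, at every scale, a nearby ball whose depths are of that scale. However, the depth of a fixed node cannot be likely to belong to each of many scales. The next lemma turns this conflict into a volume bound.

\begin{lemma}\label{lem:volume}
Let $k,J\geq1$ be integers, let $\rho=kJ2^J$, and let $u$ be a node of a graph. Let $h:B(u,\rho)\to\mathbb{Z}$ be a random function that changes by at most $1$ along every edge inside $B(u,\rho)$. Call $x$ \emph{shallow} if $h(x)<k$ and, for every integer $0\leq\ell\leq\rho-\dist(u,x)$, some $y\in B(x,\ell)$ has $h(y)\geq\ell$. If every $x\in B(u,\rho)$ is shallow with probability at least $\beta>0$, then
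\[
|B(u,\rho)|\geq\left(\frac{\beta J}{\lceil\log(J+1)\rceil}\right)^{J}.
\]
\end{lemma}
\begin{proof}
Let $\rho_j=kj2^j$, so that $\rho_0=0$ and $\rho_j=2\rho_{j-1}+k2^j$. For $1\leq j\leq J$ and $z\in B(u,\rho)$, define
\[
I_j=[\,k2^j,\;k(j+1)2^j\,),\qquad p_j(z)=\Pr[h(z)\in I_j],\qquad w_j(z)=\prod_{i=1}^jp_i(z),
\]
and let $w_0(z)=1$. These weights are not random. We claim that for $0\leq j\leq J$,
\begin{equation}\label{eq:weight}
\sum_{z\in B(x,\rho_j)}w_j(z)\geq\beta^j\qquad\text{whenever }\dist(u,x)+\rho_j\leq\rho .
\end{equation}
This is clear for $j=0$. Let $j\geq1$, and consider an outcome in which $x$ is shallow. Taking $\ell=\rho_{j-1}+k2^j$, we obtain $y\in B(x,\ell)$ with $h(y)\geq\ell$. Then $B(y,\rho_{j-1})\subseteq B(x,\rho_j)$ and $\dist(u,y)+\rho_{j-1}\leq\rho$. Every $z\in B(y,\rho_{j-1})$ has $h(z)\in I_j$, because
\[
k2^j\leq h(y)-\rho_{j-1}\leq h(z)\leq h(x)+\rho_j<k(j+1)2^j .
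\]
By the induction hypothesis at $y$, in this outcome
\[
\sum_{z\in B(x,\rho_j)}\mathbf{1}[h(z)\in I_j]\,w_{j-1}(z)\geq\beta^{j-1}.
\]
The sum is nonnegative in all other outcomes. Taking expectations proves~\eqref{eq:weight}.

If a number $a$ lies in $I_j$, then $\log(a/k)-\log(J+1)<j\leq\log(a/k)$. So $a$ lies in at most $\lambda=\lceil\log(J+1)\rceil$ of the intervals, and $\sum_jp_j(z)\leq\lambda$ for every $z$. By the AM--GM inequality, $w_J(z)\leq(\lambda/J)^J$. Now~\eqref{eq:weight} with $x=u$ and $j=J$ gives $\beta^J\leq|B(u,\rho)|\,(\lambda/J)^J$.
\end{proof}

For fixed $\beta>0$, let $J_\beta(n)$ be the least $J$ for which the bound in Lemma~\ref{lem:volume} exceeds $n$. The logarithm of that bound is $(1+o(1))J\log J$, so
\begin{equation}\label{eq:J}
J_\beta(n)=(1+o(1))\frac{\log n}{\log\log n}.
\end{equation}

\begin{theorem}\label{thm:randub}
For every $k\geq2$, there is a randomized \local algorithm that returns a $2k$-approximation for $k$-center with probability at least $2/3$ in $k\cdot2^{(1+o(1))\log n/\log\log n}$ rounds.
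\end{theorem}
\begin{proof}
Let $J=J_{1/3}(n)$ and $\rho=kJ2^J$, and run Algorithm~\ref{alg} with $R=\rho+k$. By Lemma~\ref{lem:alg}, we only need to replace line 4.

Let $\mathcal I$ be the finite set of pairs $(G',C)$, where $G'$ is a connected graph on $\{1,\ldots,n\}$ that agrees with the neighbor lists collected by $u$, and $C$ is an optimal solution of $G'$. The algorithm reaches line 4 on each such $G'$, so $\opt(G')>\rho$. Associate with the pair the nonnegative function $h(v)=\opt(G')-\dist_{G'}(v,C)$. Node $u$ computes a distribution $\mu$ on $B(u,\rho)$ that maximizes
\[
\min_{(G',C)\in\mathcal I}\ \Pr_{s\sim\mu}[h(s)\geq k],
\]
and returns $\{s\}$ for one sample $s\sim\mu$. The actual graph occurs in $\mathcal I$, and $h(s)\geq k$ implies $\ecc(s)\leq2k\cdot\opt$ by Lemma~\ref{lem:chain}. It thus suffices to show that the maximum is at least $2/3$.

Otherwise, the minimax theorem gives a distribution on $\mathcal I$ under which $\Pr[h(x)<k]>1/3$ for every $x\in B(u,\rho)$. A node $x$ with $h(x)<k$ is shallow. To see this, let $\ell\leq\rho-\dist(u,x)$ and walk $\ell$ steps from $x$ towards its nearest center, stopping if the center is reached. The last node has depth at least $\min\{\ell,\opt(G')\}=\ell$. The walk stays in $B(u,\rho)$, which induces the same graph in every $G'$. Lemma~\ref{lem:volume} now gives $|B(u,\rho)|>n$, a contradiction. The running time follows from~\eqref{eq:J}.
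\end{proof}

\section{A Lower Bound for Randomized Algorithms}\label{sec:randlb}

\subsection{A Lower Bound for Ratio $2k$}
Against a randomized algorithm, the tail cannot be placed after the centers are known. We need a graph in which each node is at maximum distance from most of the possible attachment points.

The \emph{Sierpi\'nski graph} $H_{m,q}$ has as nodes the words of length $m$ over $[q]=\{1,\ldots,q\}$. Its edges join $pab^j$ to $pba^j$, for distinct letters $a,b$, an integer $0\leq j<m$, and a word $p$ of length $m-j-1$. The words $c^m$ are its \emph{corners}. The following formula is known~\cite{KM97}, and we include the short proof.

\begin{claim}\label{cl:sier}
For every word $x$ and letter $c$, we have $\dist(x,c^m)=\sum_{i:\,x_i\neq c}2^{m-i}$.
\end{claim}
\begin{proof}
Let $F(x)$ be the sum. In passing from $pab^j$ to $pba^j$, it decreases by $1$ if $b=c$, increases by $1$ if $a=c$, and is unchanged otherwise. Every $x\neq c^m$ has the form $pac^j$ with $a\neq c$, and so has a neighbor with a smaller value of $F$. Since $F(c^m)=0$, the claim follows.
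\end{proof}

\begin{theorem}\label{thm:randlb}
Let $k,m\geq2$ and $n\geq2(49k^2m)^m$. Every \local algorithm for $k$-center on $n$-node graphs with success probability at least $2/3$ and ratio $\alpha<2k+\frac{k-1}{2^m-1}$ takes at least $2^{m-1}-1$ rounds, even with shared randomness. In particular, for fixed $k$, ratio $2k$ requires $2^{(1-o(1))\log n/\log\log n}$ rounds.
\end{theorem}
\begin{proof}
Suppose the algorithm takes $t\leq2^{m-1}-2$ rounds. Let $q=49k^2m$ and $r=2^m-1$. Since $L(r)<k2^{m+1}\leq q^{m-1}$, we have $n\geq q^m+qL(r)$. Let $G$ be an $n$-node blow-up of $H_{m,q}$ with more than $L(r)$ nodes over each corner. The \emph{word} of a node is the word over which it lies in $G$.

For $a\in[q]$, switch $a$ selects $L(r)$ nodes over $a^m$ and replaces their edges so that they form a tail attached to another node $c_a$ over $a^m$. This is a switch on the set $X_a$ of nodes whose words are within distance $1$ of $a^m$. Distinct corners are at distance $r>2(t+1)$, so the sets $N_a$ are disjoint. Let $S_Q$ be the output on $G_Q$, and write $S_b$ for $S_{\{b\}}$.

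By Claim~\ref{cl:sier}, in $G_{\{b\}}$ every node outside the tail is within distance $r$ of $c_b$. Every node whose word avoids the letter $b$ is outside the tail and at distance exactly $r$. By Lemma~\ref{lem:tail} and the bound on $\alpha$, a successful output on $G_{\{b\}}$ must contain a node whose word contains $b$.

Choose a uniform set $Q\subseteq[q]$ of size $7km$ and a uniform $b\in Q$, independently of the random bits of the algorithm. Consider two events.
\begin{itemize}
\item $E_1$: $|S_b|\leq k$, and $S_b$ meets $N_a$ for some $a\in Q\setminus\{b\}$. Condition on $b$ and the random bits, which determine $S_b$. A set of size at most $k$ meets at most $k$ of the sets $N_a$, so $\Pr[E_1]\leq k\frac{|Q|-1}{q-1}\leq\frac17$.
\item $E_2$: $|S_Q|\leq k$, and $b$ occurs in the word of a node of $S_Q$. Condition on $Q$ and the random bits, which determine $S_Q$. At most $km$ letters occur in $k$ words, so $\Pr[E_2]\leq\frac{km}{|Q|}=\frac17$.
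\end{itemize}
With probability at least $1/3$, the algorithm succeeds on both $G_{\{b\}}$ and $G_Q$. In that case, some $s\in S_b$ has a word containing $b$. If $E_1$ does not occur, then $s\in S_Q$ by Lemma~\ref{lem:switch}, so $E_2$ occurs. This gives $1/3\leq2/7$, a contradiction.

For fixed $k$, the largest admissible $m$ is $(1+o(1))\log n/\log\log n$, which proves the last statement.
\end{proof}

\subsection{Extending the Bounds to Ratios Near $2k$}
To locate the threshold, we need one more lower bound, which uses only trees.

\begin{lemma}\label{lem:spider}
Let $r\geq1$ be an integer and $n\geq4k^2(2r+1)$. Every randomized $\alpha$-approximation algorithm takes at least $(2k-\alpha)r+k-2$ rounds.
\end{lemma}
\begin{proof}
Let $\ell=k(2r+1)-2$. Let $T$ consist of a hub with $4k$ attached paths of $\ell$ nodes each, with all remaining nodes attached to the hub as leaves. Let $T_i$ keep the $i$th path and turn every other non-hub node into a leaf of the hub. A longest path in $T_i$ has $k(2r+1)$ nodes. The midpoints of its $k$ consecutive blocks of $2r+1$ nodes cover $T_i$ with radius $r$, so $\opt(T_i)\leq r$.

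Choose $i$ uniformly. A $t$-round algorithm succeeds on both $T$ and $T_i$ with probability at least $1/3$. It succeeds on $T$ and puts a center on the $i$th path with probability at most $1/4$. So in some outcome it succeeds on both trees and puts no center on the $i$th path of $T$. Nodes of this path farther than $t$ from the hub have the same view in both trees. The cost on $T_i$ is thus at least $\ell-t$, which gives $\ell-t\leq\alpha r$.
\end{proof}

\begin{theorem}\label{thm:near}
The following hold in the \local model, for both deterministic and randomized algorithms.
\begin{enumerate}
\item For fixed $k\geq2$ and $1\leq\alpha<2k$, an $\alpha$-approximation of $k$-center takes $\Theta(n)$ rounds.
\item For $k\geq2$, $0<\epsilon\leq1/16$, and $n$ sufficiently large in terms of $k$ and $\epsilon$, a $(2+\epsilon)k$-approximation takes $\Theta(k+1/\epsilon)$ rounds. The upper bound holds for all $\epsilon>0$ and all $n$.
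\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemma~\ref{lem:spider} with $r=\lfloor n/(12k^2)\rfloor$. The upper bound follows by collecting the whole graph.

For the second part, run Algorithm~\ref{alg} with $R=k+\lceil1/\epsilon\rceil$. If it reaches line 4, then $\opt>1/\epsilon$ by Lemma~\ref{lem:alg}, and its cost is at most $D<2k\cdot\opt+k\leq(2+\epsilon)k\cdot\opt$.

Conversely, consider a $t$-round algorithm with this ratio. Let $m$ be the largest integer with $2^m\leq1/(2\epsilon)$. Then $\frac{k-1}{2^m-1}>2\epsilon(k-1)\geq\epsilon k$, and Theorem~\ref{thm:randlb} gives $t\geq\frac1{8\epsilon}-1\geq\frac1{16\epsilon}\geq1$. Lemma~\ref{lem:spider} with $r=1$ then gives $3t\geq t+2\geq(1-\epsilon)k$.
\end{proof}

\section{An Application to Distance-Uniform Graphs}\label{sec:uniform}

\begin{theorem}\label{thm:uniform}
For fixed $0<\epsilon<1$, the largest critical distance of an $\epsilon$-distance-uniform graph on $n$ nodes is $2^{(1+o(1))\log n/\log\log n}$.
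\end{theorem}
\begin{proof}
Consider such a graph with (finite) critical distance $\Delta$. Choose a uniform node $c$ and put $h(v)=\max\{0,\Delta-\dist(v,c)\}$. For large $n$, each node is at distance exactly $\Delta$ from $c$ with probability at least $\beta=(1-\epsilon)/2$. Let $J=J_\beta(n)$. If $J2^J\leq\Delta$, every node at that distance is shallow in the sense of Lemma~\ref{lem:volume}, with $k=1$ and any $u$. The lemma then gives a ball with more than $n$ nodes. Hence $\Delta<J2^J$, and~\eqref{eq:J} gives the upper bound.

For the lower bound, take $H_{m,q}$ with $q=\lceil6m/\epsilon\rceil$ and $m$ maximal subject to $q^m\leq n$. Then $m=(1+o(1))\log n/\log\log n$. Fix a word $x$. All but a $3m/q\leq\epsilon/2$ fraction of the words $y$ satisfy $x_i\neq y_i$, $x_i\neq y_1$ and $y_i\neq x_1$ for all $i$. We show that these words are at distance $2^m-1$ from $x$.

The words with a given first letter induce a copy of $H_{m-1,q}$. Copies $a$ and $b$ are linked by a single edge, from $ab^{m-1}$ to $ba^{m-1}$. Consider a simple path from $x$ to $y$, and apply Claim~\ref{cl:sier} within the copies. Between two consecutive linking edges, the path joins distinct corners of a copy, which takes at least $2^{m-1}-1$ edges.
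\begin{itemize}
\item With one linking edge, the least possible length is $2(2^{m-1}-1)+1=2^m-1$.
\item With two linking edges, the path crosses a copy $c$. Its first and last pieces join $x$ to $x_1c^{m-1}$ and $y_1c^{m-1}$ to $y$. As $x_i\neq y_i$ for all $i$, these two pieces have total length at least $2^{m-1}-1$. The path thus has length at least $2^m$.
\item With three or more linking edges, the length is at least $2(2^{m-1}-1)+3$.
\end{itemize}
So $\dist(x,y)=2^m-1$. Finally, as in~\cite{LLM17}, take an $n$-node blow-up whose clique sizes differ by a factor of at most $2$. This at most doubles the exceptional fraction, so the blow-up is $\epsilon$-distance-uniform with critical distance $2^m-1$.
\end{proof}

\end{document}
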